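# A Short Proof of the Sample Complexity Bound of LUCIE

Claude

*Autonomous unpublished manuscript*

## 1 NOTATIONS

This note gives a short proof of Theorem 4.2 of Lecarpentier, Templier, Rachelson and Wilson [7], which bounds the expected sample complexity of LUCIE. The proof also lowers the exponent $1/\gamma>1.75$ of that bound to $1$. The definitions are those used in the appendix of [7], completed by those of [4], whose notation that appendix adopts.

Fix a generation $g$, omitted from the notation, and parameters $\mu,\lambda\ge 1$, $\epsilon\in[0,1]$ and $0<\delta\le 1/2$. The population has $n=\mu+\lambda$ individuals. The successive evaluations of individual $i$ are i.i.d. in $[0,1]$, with mean $f_i$. Some of them may have been drawn in earlier generations. The number of these inherited samples is arbitrary and may depend on their values.

Write $f_{(1)}\ge\dots\ge f_{(n)}$ for the sorted fitnesses, and $\mathrm{Top}$ for a set of $\mu$ fittest individuals. The gaps and the hardness $H=H^{g,\frac{\epsilon}{2}}$ are

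$$
\Delta_i\overset{\text{def}}{=}\begin{cases}f_i-f_{(\mu+1)}&\text{if } i\in\mathrm{Top},\\ f_{(\mu)}-f_i&\text{otherwise,}\end{cases}
\qquad
D_i\overset{\text{def}}{=}\max\left(\Delta_i,\frac{\epsilon}{2}\right),
\qquad
H\overset{\text{def}}{=}\sum_{i=1}^n\frac{1}{D_i^2}.
$$

The maximum is printed as $\Delta_i\wedge\frac{\epsilon}{2}$ in [7]. Reading it as a minimum would only enlarge $H$ and weaken the theorem. We assume $H<\infty$, as there is nothing to prove otherwise. Since $D_i\le1$, we have $H\ge n\ge2$.

The confidence radius of LUCIE is

$$
\beta(u,t)\overset{\text{def}}{=}\sqrt{\frac{1}{2u}\ln\left(\frac{nkt^4u^2}{\delta}\right)},\qquad k\overset{\text{def}}{=}\zeta(2)\zeta(4)=\frac{\pi^6}{540}\in(1,2).
$$

A generation starts with one new sample of every individual. At step $t=1,2,\dots$, let $u_i$ be the number of samples of $i$, inherited ones included. Let $\hat f_i$ be their mean, and let $\beta_i=\beta(u_i,t)$. The set $\mathrm{High}$ contains $\mu$ individuals with largest $\hat f_i$, and $\mathrm{Low}$ contains the others. With ties broken arbitrarily, the two candidates are

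$$
h\in\operatorname*{argmin}_{j\in\mathrm{High}}\left(\hat f_j-\beta_j\right),\qquad l\in\operatorname*{argmax}_{j\in\mathrm{Low}}\left(\hat f_j+\beta_j\right).
$$

The generation ends if

$$
\hat f_l+\beta_l<\hat f_h-\beta_h+\epsilon. \tag{1}
$$

Otherwise, $h$ and $l$ are each sampled once. Let $\tau\le\infty$ be the number of steps at which they are sampled. The sample complexity is $SC\overset{\text{def}}{=}n+2\tau$.

Finally, call a step $t\le\tau$ *valid* if $|\hat f_i-f_i|\le\beta_i$ for all $i$ at that step, and *invalid* otherwise. We write $B$ for the number of invalid steps.

## 2 PROOF OF THEOREM 4.2

**Claim:** In any generation, $\mathbb E(SC)\le 835\,H\ln(H/\delta)$. In particular, $\mathbb E(SC)=\mathcal O\big((H\ln(H/\delta))^{1/\gamma}\big)$ for every $0<\gamma<0.57$.

The proof in [7] uses six lemmas. It adapts the analysis of LUCB by Kalyanakrishnan et al. [4], who obtain the order $H\ln(H/\delta)$ without inherited samples and without the factor $u^2$ in the radius. Kaufmann and Kalyanakrishnan [5] later streamlined that analysis. All three proofs locate the candidates relative to an auxiliary threshold by a case analysis, bound the probability of running through a late window of steps, and sum the resulting tail. The proof below needs none of these stages. One interval replaces the cases, and one inequality, true on every run, replaces the windows and the tail.

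Several ingredients are known. Comparing a gap with the larger radius of the two candidates goes back to Gabillon et al. [2]. Lemma 2.1, with $6$ in place of $4$, follows from Lemma 4 of Réda et al. [8]. Kaufmann and Koolen [6] bound the width of an interval from below by placing several true values inside it. These three works use such estimates for high-probability bounds. Counting separately the steps at which a confidence interval fails comes from the analysis of UCB1 [1]. What this note adds is the case-free proof of Lemma 2.1 and the direct passage from it to the expectation.

There are two lemmas, both deterministic. The first says that a valid step samples an individual whose radius is still comparable to its gap.

**Lemma 2.1.** *At a valid step, let $i\in\{h,l\}$ be a candidate with the larger radius. Then $D_i\le4\beta_i$.*

*Proof.* Set $a=\hat f_l-\beta_i$ and $b=\hat f_h+\beta_i$. Since (1) fails, $\hat f_h-\hat f_l\le2\beta_i-\epsilon$, so

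$$
b-a\le4\beta_i-\epsilon.
$$

By validity, the choice of the candidates, and $\hat f_l\le\hat f_h$,

$$
\begin{aligned}
f_j&\ge\hat f_j-\beta_j\ge\hat f_h-\beta_h\ge a&&\text{for } j\in\mathrm{High},\\
f_j&\le\hat f_j+\beta_j\le\hat f_l+\beta_l\le b&&\text{for } j\in\mathrm{Low}.
\end{aligned}
$$

Validity also gives $f_l\ge a$ and $f_h\le b$. Thus the $\mu+1$ members of $\mathrm{High}\cup\{l\}$ have fitness at least $a$, and the $\lambda+1$ members of $\mathrm{Low}\cup\{h\}$ have fitness at most $b$. It follows that

$$
a\le f_{(\mu+1)}\le f_{(\mu)}\le b.
$$

As $i$ belongs to both sets, $f_i\in[a,b]$ as well. Hence $\Delta_i\le b-a$, and $D_i\le\Delta_i+\epsilon\le4\beta_i$. □

The second lemma counts how often this can happen.

**Lemma 2.2.** *On every run, $\tau\le2B+416\,H\ln(H/\delta)$.*

*Proof.* The radius $\beta(u,t)$ increases with $t$ and does not increase with the integer $u$. To check the latter, let $A=nkt^4/\delta\ge4$. The function $x\mapsto\ln(Ax^2)/x$ is no larger at $2$ than at $1$, and its derivative $(2-\ln(Ax^2))/x^2$ is negative for $x\ge2$.

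Take any integer $1\le T\le\tau$. Charge each valid step $t\le T$ to the candidate given by Lemma 2.1, and let $m_i\le T$ be the number of steps charged to $i$. Suppose $m_i\ge1$. At the last step $t$ charged to it, $i$ has $u_i\ge m_i$ samples, because it received one at the start of the generation and one at each earlier charge. Therefore

$$
D_i\le4\beta(u_i,t)\le4\beta(m_i,T).
$$

Squaring and using $m_i\le T$ inside the logarithm gives

$$
m_i\le\frac{8}{D_i^2}\ln\left(\frac{nkT^6}{\delta}\right),
$$

which also holds if $m_i=0$. At most $B$ steps are uncharged, so

$$
\begin{aligned}
T&\le B+8H\ln(nk/\delta)+48H\ln T&&\text{(sum over } i)\\
&\le B+8H\ln(nk/\delta)+48H\ln(96H)+T/2&&\left(\ln y\le y\text{ at }y=\tfrac{T}{96H}\right).
\end{aligned}
$$

With $z=H/\delta\ge4$, we have $nk/\delta\le2z\le z^2$ and $96H\le48z\le z^4$. Hence $T\le2B+416\,H\ln z$. Since $T\le\tau$ was arbitrary, the lemma follows. □

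It remains to take expectations. The only external result needed is Hoeffding's inequality [3]: the mean of $u$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $x$ with probability at most $2e^{-2ux^2}$.

*Proof of the claim.* If step $t$ is invalid, then for some $i$ and $u$, the mean of the first $u$ evaluations of $i$ differs from $f_i$ by more than $\beta(u,t)$. By the union bound,

$$
\mathbb E(B)\le\sum_{t=1}^\infty\sum_{i=1}^n\sum_{u=1}^\infty\frac{2\delta}{nkt^4u^2}=2\delta. \tag{2}
$$

Lemma 2.2 then gives

$$
\mathbb E(SC)\le n+8\delta+832\,H\ln(H/\delta)\le835\,H\ln(H/\delta),
$$

as $n+8\delta\le3H$ and $\ln(H/\delta)>1$. Finally, $H\ln(H/\delta)>1$, so raising it to the power $1/\gamma>1$ only increases it. □

*Remark.* The convention for the step counter affects only the constant. Suppose step $t$ uses $\beta(u,t')$ for a deterministic $t'\in[t,2nt]$, as when the counter starts at $n$ or counts evaluations. Lemma 2.1 and the bound $\mathbb E(B)\le 2\delta$ still hold. In Lemma 2.2, $\beta(m_i,T)$ becomes $\beta(m_i,2nT)$, which adds $64H\ln(2n)\le64H\ln(H/\delta)$ to the bound on $\tau$.

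## 3 PROOF OF THEOREM 4.2 FOR AN EVOLVED POPULATION

Section 2 completes the proof in the model of [7], where Hoeffding's inequality applies to the first $u$ evaluations of each current individual. In a full run, however, the population is random, and survivors are chosen because of their samples. The appendix of [7] does not treat this bias. We show here that it changes only the constant.

Assume that each generation creates at most $n$ individuals, by any rule depending on the past. Conditionally on the history up to its creation, the evaluations of an individual are i.i.d. in $[0,1]$. An individual belongs to consecutive generations and, as in Section 1, is sampled at the start of each. The hardness $H$ of generation $g$ is now a random variable.

**Claim:** For every $g$, $\mathbb E(SC)\le933\,\mathbb E\big(H\ln(H/\delta)\big)$. Both expectations are over the whole evolution, and runs that never reach generation $g$ contribute zero.

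Lemma 2.2 holds on every run, so only (2) must be replaced. The key observation is that an individual with few samples must be young. We combine it with the standard device of grouping sample sizes into geometric blocks. This uses the maximal form of Hoeffding's inequality [3, Section 2]: the centered partial sums $S_u$ of i.i.d. variables in $[0,1]$ satisfy

$$
\mathbb P\left(\max_{u\le m}|S_u|>x\right)\le2e^{-2x^2/m}\qquad\text{for } x\ge0. \tag{3}
$$

*Proof.* Label each individual by its generation and order of creation. Suppose step $t$ of generation $g$ is invalid. Then some current individual, with $u$ samples, has $|S_u|>u\beta(u,t)$. Choose $v=(4/3)^r$, with $r\ge0$ an integer, such that $v\le u<4v/3$, and set $m=\lfloor4v/3\rfloor$.

This individual has at most $m$ samples, so it was created during the last $m$ generations. Its label therefore lies in a deterministic list of at most $nm$ labels. It also satisfies

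$$
\max_{u'\le m}|S_{u'}|>\sqrt{\frac v2\ln\left(t^4v^2\right)}.
$$

For each fixed label, apply (3) conditionally on the history up to its creation. Since $v/m\ge3/4$, the displayed event has probability at most $2(t^4v^2)^{-3/4}$. Summing over labels and blocks,

$$
\mathbb P(\text{step } t\text{ is invalid})\le\sum_{v}\frac{4nv}{3}\cdot\frac{2}{t^3v^{3/2}}=\frac{8n}{3t^3}\sum_{r=0}^\infty\left(\frac34\right)^{r/2}\le\frac{20n}{t^3}.
$$

Thus $\mathbb E(B)\le20\zeta(3)n\le25n$, and $B$ is almost surely finite in every generation. Since each generation has finite hardness (Section 1), Lemma 2.2 shows that each one ends almost surely, so generation $g$ is reached with probability one. Lemma 2.2 and $n\le H\ln(H/\delta)$ now give

$$
\mathbb E(SC)\le101n+832\,\mathbb E\big(H\ln(H/\delta)\big)\le933\,\mathbb E\big(H\ln(H/\delta)\big).
$$

□
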